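\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\spmin}{\mathit{spmin}}
\newcommand{\pst}{p_{\mathit{start}}}
\newcommand{\Sync}{\textsc{SpOptSync}}

\title{Optimizing Space of Parallel Processes\\ with Few Synchronizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt-Schau{\ss} and Dallmeyer compute a space-optimal interleaving of $N$ independent processes, given as space traces of total length $n$, in time $O(n\log N)$. We obtain the same bound for processes with any fixed number of synchronizations. For a Boolean restriction built from $b$ comparisons between the times of steps, our algorithm \Sync{} runs in time $O(n\log N+18^b n)$. Their bound for this case is $\mathit{poly}(n)\cdot n^{O(bN)}$. For a conjunction of comparisons that mentions $k$ steps, the time is $O(n\log N+3^k n)$. The term $n\log N$ is necessary for linear decision trees, and the Strong Exponential Time Hypothesis excludes time $(2-\varepsilon)^k\mathit{poly}(n)$. As applications we obtain (i) a polynomial algorithm for a main thread that starts and awaits any number of otherwise independent futures in a given, not necessarily nested, order; and (ii) an $O(n\log n+3^k n)$ algorithm for minimizing the maximum cumulative cost in precedence graphs with $k$ branching jobs.
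\end{abstract}

\section{Introduction}

The memory that a concurrent program needs depends on how its threads are interleaved. Schmidt-Schau{\ss} and Dallmeyer \cite{SD} studied the best possible interleaving in order to test space improvements in the process calculus CHF. They represent a thread by the list of its successive space requirements, which is known in advance, and they minimize the largest total requirement during the run. Their main theorem \cite[Theorem 5.6]{SD} states that the optimum and an optimal interleaving of $N$ \emph{independent} processes of total length $n$ can be found in time $O((N+n)\log N)=O(n\log N)$.

Threads usually start, await and signal one another, so independence is a strong assumption. For a Boolean combination of $b$ synchronization restrictions, the bound in \cite[Theorem 6.2]{SD} grows to $\mathit{poly}(n)\cdot n^{O(bN)}$, which is exponential in $N$ already for one restriction. An efficient method for synchronized processes is left there as future work.

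We remove the independence assumption from the main theorem. For every Boolean restriction with $b$ comparisons between the times of steps, the optimal space and an optimal interleaving can be computed in time
\[
O(n\log N+18^b\,n),
\]
and for a conjunction of comparisons that mentions $k$ steps in time $O(n\log N+3^k n)$ (Theorem~\ref{thm:main}). The space values are arbitrary non-negative integers. As in \cite{SD}, they are only added, subtracted and compared, at unit cost. Three further results complete the picture.
\begin{itemize}
\item For $b=0$ our bound equals that of \cite{SD}. It cannot be lowered with these operations (Theorem~\ref{thm:tree}).
\item Under the Exponential Time Hypothesis (ETH) the exponential dependence on $b$ and $k$ is necessary. Under its strong form (SETH) the base is at least $2$ (Theorem~\ref{thm:seth}).
\item If the restriction is a conjunction and every synchronization is a rendezvous with one of a fixed number of threads, the time is polynomial for unbounded $b$ (Corollary~\ref{cor:futures}).
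\end{itemize}

In scheduling theory, the version with precedence constraints is called sequencing to minimize the maximum cumulative cost. It is solvable in time $O(n\log n)$ for series-parallel constraints \cite{AK78,AK80,MS}, and in polynomial time for convex bipartite ones \cite{GHKW}. Sidney and Steiner \cite{SS} go beyond series-parallel orders by combining modular decomposition with dynamic programming. More recently, Bodlaender, Jaffke and Telle \cite{BJT} computed a dominating merge of two sequences in linear time. Jin et al.\ \cite{Jin} showed that isolated subgraphs can be replaced by paths, and gave a fixed-parameter algorithm for series-parallel graphs in a different memory model. For $b$ precedence arcs between processes, these tools allow one to merge the unsynchronized processes into one and then to search the joint positions of at most $2b+1$ processes. This takes time $n^{O(b)}$. We know of no earlier bound for our problem in which the exponent of $n$ is independent of $b$.

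Our preprocessing is classical. It cuts processes into blocks in the manner of Kurisu's composite jobs \cite{Kurisu} and Liu's hill--valley segments \cite{Liu}, and sorts them by the key of Johnson's rule \cite{Johnson}. The new step is Lemma~\ref{lem:split}. It shows that the block with the largest key separates an optimal schedule into two independent parts, and that the side of every other block is determined by the sides of the synchronized steps. Splitting at a largest job is an idea that Lawler used for total tardiness \cite{Lawler}.

The \textbf{structure of the paper} is as follows. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:standard} constructs a standard form. Section~\ref{sec:opt} contains the algorithm, its correctness and its complexity. Lower bounds are proved in Section~\ref{sec:lower}, applications follow in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists open questions.

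\section{Abstract Model of Synchronized Processes and Space}\label{sec:model}

We use the model of \cite{SD}, described by the steps taken instead of the tuples visited.

\begin{definition}
A \emph{process} is a nonempty list $P_i=[p_{i,1},\dots,p_{i,n_i}]$ of non-negative integers. The input consists of $N\ge2$ processes of total length $n=\sum_i n_i$. For $2\le j\le n_i$, the \emph{step} $(i,j)$ moves $P_i$ from index $j-1$ to index $j$ and has \emph{weight} $w(i,j)=p_{i,j}-p_{i,j-1}$. The weight of a set or list is the sum of the weights of its members.

An \emph{interleaving} is a partition of all steps into a list of nonempty \emph{rounds} such that $\tau(i,2)<\dots<\tau(i,n_i)$ for every $i$, where $\tau(s)\ge1$ is the number of the round containing $s$. The \emph{level} after some rounds is the sum of the current entries of the processes. It equals $\pst=\sum_i p_{i,1}$ plus the weight of these rounds. The \emph{space usage} is the largest level, including the initial one.
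\end{definition}

Thus processes may pause and may move simultaneously. A finished process keeps its last entry; appending a $0$ lets it release its memory.

\begin{definition}
An \emph{atom} is a comparison $\tau(s)\le\tau(s')$ for steps $s,s'$. A \emph{literal} is an atom or its negation. A \emph{restriction} $B$ is a formula built from $b\ge0$ occurrences of literals by $\wedge$ and $\vee$. It is \emph{conjunctive} if it is a conjunction of distinct literals. The $k\le2b$ steps occurring in $B$ are called \emph{synchronized}. We write $\spmin_B$ for the least space usage of an interleaving that satisfies $B$, with value $\infty$ if there is none.
\end{definition}

Each basic restriction of \cite[Definition 6.1]{SD} needs at most two literals. The restriction $\mathit{before}$ is an atom, and $\mathit{simul}$ is $\tau(s)\le\tau(s')\wedge\tau(s')\le\tau(s)$. For $\mathit{starts}$ and $\mathit{ends}$, add a $0$ at the front or the end of the process and apply $\mathit{simul}$ to the new step. One may also read simultaneity as ``at some time $P_i$ is at index $j$ and $P_{i'}$ is at index $j'$''. This is $\tau(i,j)<\tau(i',j'+1)\wedge\tau(i',j')<\tau(i,j+1)$. Here $\tau(i,1)=0$ and $\tau(i,n_i+1)=\infty$, and comparisons involving these values are constants that can be eliminated.

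Running times refer to a RAM with unit-cost addition, subtraction and comparison of space values. Addresses and bit masks have $O(k+\log n)$ bits. An interleaving is output as its list of rounds.

\begin{definition}
Let $B$ be conjunctive. Its \emph{synchronization graph} has a vertex set $E$ consisting of the synchronized steps and two new vertices $\bot,\top$ of weight $0$. It has
\begin{itemize}
\item a \emph{weak} arc $(u,v)$ for every literal $\tau(u)\le\tau(v)$ of $B$;
\item a \emph{strict} arc $(u,v)$ for every literal $\tau(u)<\tau(v)$ of $B$;
\item strict arcs from each synchronized step to the next synchronized step of its process, from $\bot$ to every other vertex, and from every other vertex to $\top$.
\end{itemize}
\end{definition}

Until Theorem~\ref{thm:main} we assume that $B$ is conjunctive.

\section{Standard Form of Synchronized Processes}\label{sec:standard}

The synchronized steps cut the remaining steps of the processes into at most $N+k$ maximal runs, called \emph{segments}. We divide the segments into blocks that need not be interrupted.

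\begin{definition}\label{def:hill}
Let $x$ be a run of $q\ge1$ consecutive steps of a segment, and let $a_0=0,a_1,\dots,a_q=w(x)$ be the partial sums of their weights. The \emph{height} and the \emph{key} of $x$ are
\[
h(x)=\max_j a_j,\qquad \kappa(x)=\min\{h(x),\,h(x)-w(x)\}.
\]
The run is a \emph{hill} if there is an index $g$ with $a_g=h(x)$ such that $a_j\ge a_0$ for all $j\le g$, and $a_j\ge a_q$ for all $j\ge g$.
\end{definition}

\begin{lemma}\label{lem:hills}
A segment can be cut in linear time into a list of hills of weight $\le0$ with strictly increasing keys, followed by a list of hills of weight $\ge0$ with strictly decreasing keys. Either list may be empty.
\end{lemma}

\begin{proof}
Let $a_0,\dots,a_q$ be the partial sums of the segment, and let $a_\mu$ be a smallest one. Call $j\le\mu$ a record if $a_j\le a_i$ for all $i<j$. Both $0$ and $\mu$ are records. Consecutive records delimit \emph{pieces}. A piece has weight $\le0$, and its interior values exceed its first value.

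Scan the pieces from left to right. Open a new group at the first piece and at every piece whose height exceeds the heights of all earlier pieces. Within a group, no piece starts at a larger value or has a larger height than the first piece. So the group has the height of its first piece. The first index $g$ attaining this height lies in the first piece, and no value of the group up to $g$ is below its first value. The group ends at a record, so its last value is its smallest. Hence each group is a hill of weight $\le0$. Its key is its height, and these heights strictly increase.

Reading the values of a run backwards negates its weight and preserves both its key and the property of being a hill. The same construction applied to $a_q,a_{q-1},\dots,a_\mu$ therefore gives the second list.
\end{proof}

\begin{definition}
The hills of the first list are \emph{falling}, and those of the second are \emph{rising}. For a hill $x$, let $\ell(x)$ be the synchronized step directly before its segment, or $\bot$ if there is none. Let $r(x)$ be the one directly after its segment, or $\top$ if there is none. The \emph{owner} $o(x)$ is $\ell(x)$ if $x$ is falling and $r(x)$ if $x$ is rising. The \emph{standard form} is a list $x_1,\dots,x_m$ of the hills of all segments with $\kappa(x_1)\le\dots\le\kappa(x_m)$.
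\end{definition}

The pair $(\ell(x),r(x))$ is always an arc. A falling hill has key $h(x)$, and a rising hill has key $h(x)-w(x)$. We have $m\le n$, and merging at most $2(N+k)$ sorted lists produces the standard form in time $O(n\log(N+k))$.

\begin{definition}\label{def:schedule}
Let $Y\subseteq E\cup\{x_1,\dots,x_m\}$. An \emph{item} is a single hill of $Y$ or a nonempty subset of $Y\cap E$. A \emph{schedule} of $Y$ is a list of items in which every element of $Y$ occurs exactly once, and which obeys each of the following constraints whose two members both belong to $Y$:
\begin{enumerate}
\item[(a)] for an arc $(u,v)$, $u$ is not later than $v$, and it is strictly earlier if the arc is strict;
\item[(b)] for a hill $x$, $\ell(x)$ is earlier than $x$, and $x$ is earlier than $r(x)$;
\item[(c)] any two hills of one segment appear in the order of that segment.
\end{enumerate}
An item $Z\subseteq E$ has height $h(Z)=\max\{0,w(Z)\}$. The \emph{top} of an item in a list is its height plus the weight of all earlier items. The height $h(\sigma)$ of a list $\sigma$ is the largest top, or $0$ if $\sigma$ is empty.
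\end{definition}

Every list satisfies $h(\sigma)\ge\max\{0,w(\sigma)\}$, and for concatenations we have
\begin{equation}\label{eq:concat}
h(\alpha\beta)=\max\{h(\alpha),\;w(\alpha)+h(\beta)\}.
\end{equation}

The next proposition uses the familiar argument that such blocks need not be preempted; compare \cite{MS} and \cite[Lemma 13]{GHKW}.

\begin{proposition}\label{prop:standard}
The value $\spmin_B$ is $\pst$ plus the least height of a schedule of $E\cup\{x_1,\dots,x_m\}$. A schedule of least height yields an optimal interleaving in time $O(n)$.
\end{proposition}

\begin{proof}
Given a schedule $\sigma$, delete $\bot$ and $\top$ and expand every hill into rounds of one step each. By (a)--(c), the result is an interleaving that satisfies $B$. Its space usage is $\pst+h(\sigma)$.

Conversely, take an interleaving that satisfies $B$. Replace each round by its unsynchronized steps of negative weight, one at a time; then its synchronized steps, if any, as one round; and then its remaining steps, one at a time. The levels in the first phase are at most the level before the old round. All subsequent levels are at most the level after it. The steps of a round belong to different processes, so we still have an interleaving, and no atom changes its truth value.

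Now treat the hills one after another. For a hill $x$, take $a_0,\dots,a_q$ and $g$ from Definition~\ref{def:hill}. Cut the interleaving directly after the $g$-th step of $x$, or directly before its first step if $g=0$. Remove the steps of $x$ and reinsert them consecutively at the cut.

Before the cut, the contribution of $x$ to a level changes from some $a_j$ with $j\le g$ to $a_0$. After the cut, it changes from some $a_j$ with $j\ge g$ to $a_q$. Neither change is an increase. The levels during $x$ are at most the old level at the cut, because $a_g=h(x)$. The order within each process and the order of the synchronized steps are preserved. The cut is adjacent to a step of $x$, so it does not lie inside a hill treated earlier.

Finally, add $\{\bot\}$ at the front and $\{\top\}$ at the end. We obtain a schedule $\sigma$ for which $\pst+h(\sigma)$ is at most the original space usage.
\end{proof}

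\section{Optimizing Many Synchronized Processes}\label{sec:opt}

A direct dynamic program would record one position for every process. Our subproblems record only a set of vertices and a single position in the standard form.

\begin{definition}
For $I\subseteq E$ and $0\le t\le m$, let
\[
J(I,t)=I\cup\{x_s\mid s\le t,\ o(x_s)\in I\}.
\]
Let $W(I,t)$ be the weight of $J(I,t)$, and let $F(I,t)$ be the least height of a schedule of $J(I,t)$. A minimum over an empty set is $\infty$.

A \emph{split} of $I$ is a pair $(L,R)$ of disjoint, possibly empty sets with union $I$ and with no arc from $R$ to $L$. It \emph{fits} a hill $x$ if $\ell(x)\notin R$ and $r(x)\notin L$.
\end{definition}

Clearly $F(\emptyset,t)=0$, and $F(I,t)=F(I,t-1)$ if $o(x_t)\notin I$. The case $t=0$ is a subset recursion in the style of Held and Karp \cite{HK}.

\begin{lemma}\label{lem:base}
For $I\ne\emptyset$, the value $F(I,0)$ is the minimum of $\max\{F(L,0),w(I)\}$ over all splits $(L,R)$ of $I$ such that $R\neq\emptyset$ and no strict arc has both ends in $R$.
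\end{lemma}

\begin{proof}
The schedules of $I$ are exactly the lists formed by a schedule $\sigma$ of $L$ followed by the item $R$, for such a split. By \eqref{eq:concat} and $h(\sigma)\ge w(L)$, this list has height $\max\{h(\sigma),w(I)\}$.
\end{proof}

The remaining case rests on the following observation. Wherever the hill with the largest key is executed, there is enough space to execute any falling hill just before it and any rising hill just after it. Hence all other hills can be moved to the side of their owners.

\begin{lemma}[Decomposition]\label{lem:split}
Let $t\ge1$, $x=x_t$ and $o(x)\in I$.
\begin{enumerate}
\item If a split $(L,R)$ of $I$ fits $x$, and $\sigma_L$ and $\sigma_R$ are schedules of $J(L,t-1)$ and $J(R,t-1)$, then $\sigma_L\,x\,\sigma_R$ is a schedule of $J(I,t)$.
\item For every schedule $\sigma$ of $J(I,t)$ there is a schedule of this form with height at most $h(\sigma)$.
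\end{enumerate}
Consequently $F(I,t)$ is the minimum, over all splits $(L,R)$ of $I$ that fit $x$, of
\begin{equation}\label{eq:rec}
\max\bigl\{F(L,t-1),\ \ W(L,t-1)+h(x),\ \ W(L,t-1)+w(x)+F(R,t-1)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
1. The three parts $J(L,t-1)$, $\{x\}$, $J(R,t-1)$ partition $J(I,t)$. Constraints within a part hold by assumption. It remains to show that no constraint leads from a later part to an earlier one. For (a), this is the definition of a split.

The constraints (b) for $x$ hold because the split fits $x$. Any other hill $y$ lies in the part of its owner, which is one of $\ell(y),r(y)$. If both of these vertices are in $I$, the arc $(\ell(y),r(y))$ shows that the part of $\ell(y)$ is not later than that of $r(y)$. This gives (b) for $y$.

For (c), first take two hills of one segment, both different from $x$. If they are both falling or both rising, they have the same owner and lie in the same part. Otherwise the falling hill comes first in the segment, and there is an arc from its owner to the owner of the rising hill. So its part is not the later one.

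Now let $y\in J(I,t-1)$ be a hill in the segment of $x$. Then $\kappa(y)\le\kappa(x)$. If $y$ is falling, Lemma~\ref{lem:hills} shows that $y$ precedes $x$ in the segment, whether $x$ is falling or rising. Its owner $\ell(x)$ belongs to $I\setminus R=L$, as required. If $y$ is rising, it follows $x$ in the segment, and its owner $r(x)$ belongs to $I\setminus L=R$.

\smallskip
2. Write $\sigma=\alpha\,x\,\beta$. Let $L$ and $R$ be the sets of vertices that occur in $\alpha$ and in $\beta$. By (a) and (b), $(L,R)$ is a split of $I$ that fits $x$.

Let $U$ be the sublist of $\alpha$ formed by the hills with owner in $R$. Let $D$ be the sublist of $\beta$ formed by the hills with owner in $L$. By (b), a falling hill comes after its owner and a rising hill comes before its owner. So all hills of $U$ are rising and have weight $\ge0$, and all hills of $D$ are falling and have weight $\le0$.

Let $\alpha'$ be $\alpha$ without $U$, let $\beta'$ be $\beta$ without $D$, and put
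\[
\sigma_L=\alpha' D,\qquad \sigma_R=U\beta'.
\]
These lists contain exactly the elements of $J(L,t-1)$ and of $J(R,t-1)$. Both are sublists of $\sigma$, so they are schedules of these sets. We bound all tops in the list $\alpha' D\,x\,U\beta'$, using the fact that $w(\alpha)+h(x)\le h(\sigma)$.
\begin{itemize}
\item An item of $\alpha'$ is preceded by the same items as in $\sigma$, except for some hills of $U$. Its top does not increase.
\item An item of $\beta'$ is preceded by the same items as in $\sigma$, together with some further hills of $D$. Its top does not increase.
\item The items before $x$ have weight $w(\alpha)-w(U)+w(D)\le w(\alpha)$. Its top does not increase.
\item The items before a hill $y$ of $D$ have weight at most $w(\alpha)$, and $h(y)=\kappa(y)\le\kappa(x)\le h(x)$. So the top of $y$ is at most $w(\alpha)+h(x)$.
\item The items up to and including a hill $y$ of $U$ have weight at most $w(\alpha)+w(x)$. The top of $y$ exceeds their weight by $h(y)-w(y)=\kappa(y)\le\kappa(x)\le h(x)-w(x)$. So it is again at most $w(\alpha)+h(x)$.
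\end{itemize}
Thus $h(\sigma_L\,x\,\sigma_R)\le h(\sigma)$.

Formula \eqref{eq:rec} now follows from \eqref{eq:concat}: every schedule of $J(L,t-1)$ has weight $W(L,t-1)$, so $\sigma_L$ and $\sigma_R$ can be optimized separately.
\end{proof}

\begin{algorithm}[\Sync{} for a conjunctive restriction]\label{alg:sync}\mbox{}
\begin{enumerate}
\item Compute the standard form $x_1,\dots,x_m$.
\item Build the synchronization graph and list the splits of every $I\subseteq E$.
\item Compute all $W(I,0)$, and compute all $F(I,0)$ by Lemma~\ref{lem:base} in order of increasing $|I|$.
\item For $t=1,\dots,m$ and every $I\subseteq E$: if $o(x_t)\notin I$, copy $W$ and $F$ from $(I,t-1)$ to $(I,t)$. Otherwise set $W(I,t)=W(I,t-1)+w(x_t)$ and compute $F(I,t)$ by Lemma~\ref{lem:split}.
\item Return $\pst+F(E,m)$. If this is finite, follow the minimizing splits from $(E,m)$ to obtain a schedule, and expand it into an interleaving.
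\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:correct}
For conjunctive $B$, Algorithm~\ref{alg:sync} returns $\spmin_B$ and, if this value is finite, an optimal interleaving.
\end{theorem}

\begin{proof}
The table entries are correct by Lemmas~\ref{lem:base} and~\ref{lem:split} and induction. Since $J(E,m)=E\cup\{x_1,\dots,x_m\}$, Proposition~\ref{prop:standard} gives the claim.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $N\ge 2$ processes of total length $n$ be given, together with a restriction $B$ that has $b$ literals and $k$ synchronized steps. Then $\spmin_B$ and, if it is finite, an optimal interleaving can be computed deterministically in time
\begin{enumerate}
\item $O(n\log N+3^k n)$ if $B$ is conjunctive;
\item $O(n\log N+18^b n)$ for arbitrary $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Step 1 takes time $O(n\log(N+k))\subseteq O(n\log N+kn)$. A conjunctive restriction has at most $2k^2$ literals, so the graph has $O(k^2+1)$ arcs.

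Represent subsets of $E$ by bit masks. For every subset, tabulate its weight, its out-neighbors, and its out-neighbors along strict arcs. Adding one vertex at a time, this takes time $O(2^k)$. There are $3^{k+2}$ pairs of disjoint subsets of $E$, and the tables decide all conditions on such a pair in constant time. Each pair is a split of at most one set, namely its union. Hence steps 2 and 3, and step 4 for each single $t$, take time $O(3^k)$.

We store a minimizing split with every computed entry. In step 5, the nonempty sets visited with a given $t\ge1$ are pairwise disjoint, so there are at most $k+2$ of them. At $t=0$, every use of Lemma~\ref{lem:base} outputs at least one vertex. Thus step 5 takes time $O((k+1)n)$.

2. Enumerate the at most $2^b$ truth assignments to the distinct atoms of $B$. Each assignment that satisfies $B$ defines a conjunctive restriction, and an interleaving satisfies $B$ exactly if it satisfies one of these restrictions. Contradictory ones receive the value $\infty$. They all have the same synchronized steps, so step 1 is needed only once. Run the other steps for each restriction and keep the best result. As $k\le2b$, this costs $O(2^b(b+9^b n))=O(18^b n)$ in addition to step 1.
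\end{proof}

If all entries are bounded by a fixed polynomial in $n$, step 1 can use radix sort on a word RAM, and the term $n\log N$ disappears.

\begin{example}
Let $P_1=[4,9,0,0]$, $P_2=[3,3,5,0]$ and $P_3=[2,5,0]$, so $\pst=9$. Let $B$ be $\tau(u)\le\tau(v)$ for $u=(1,4)$ and $v=(2,2)$. There are three hills, all falling:
\[
\begin{array}{c|c|c|c|c}
 &\text{entries}&h=\kappa&w&\text{owner}\\\hline
x_1&3,5,0&2&-3&v\\
x_2&2,5,0&3&-2&\bot\\
x_3&4,9,0&5&-4&\bot
\end{array}
\]
The only split of $E$ that fits $x_3$ is $L=\{\bot\}$, $R=\{u,v,\top\}$. It places $x_2$ before $x_3$ and $x_1$ after it. We have $F(L,2)=3$, $W(L,2)=-2$ and $F(R,2)=2$. Hence $F(E,3)=\max\{3,3,-4\}=3$ and $\spmin_B=12$. Without the restriction, the order $x_1x_2x_3$ would be allowed and would use space $11$.
\end{example}

\section{Lower Bounds}\label{sec:lower}

We first consider the term $n\log N$. A \emph{linear decision tree} branches three ways on the sign of an affine function of the entries. For fixed process lengths, such trees cover all deterministic algorithms that only add, subtract and compare space values. This includes the algorithm of \cite{SD} and ours. The proof uses the convexity method of Dobkin and Lipton \cite{DL}.

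\begin{theorem}\label{thm:tree}
Let $N\ge2$, $q\ge1$ and $n=N(2q+1)$. A linear decision tree that decides whether $N$ independent processes of length $2q+1$ can be run in space $M=2Nq$ has depth at least $q\log_3 (N!)=\Omega(n\log N)$.
\end{theorem}

\begin{proof}
For an $N\times q$ matrix $e$ of non-negative integers, take the processes
\[
P_i=[\,2q,\ 2q+e_{i,1},\ 2q-2,\ 2q-2+e_{i,2},\ \dots,\ 2,\ 2+e_{i,q},\ 0\,].
\]
The initial level is $M$. Call index $2j$ of $P_i$ a \emph{peak} with \emph{excess} $e_{i,j}$. Call $e$ \emph{perfect} if, for every $j$, column $j$ is a permutation of the even numbers from $2(j-1)N$ to $2jN-2$. There are $(N!)^q$ perfect matrices. Each is accepted: cross the peaks one at a time in order of excess. The level is then $M-2t$ just before the peak with excess $2t$.

Now let $e$ be any accepted matrix, and take an interleaving with space usage at most $M$. Number the peaks from $0$ in the order in which they are entered, breaking ties arbitrarily. After the round in which peak number $t$ is entered, at most $t$ peaks have been left. The level is therefore at least $M-2t$ plus the excess of this peak, so this excess is at most $2t$. Consequently, if $e$ has the same sum as a perfect matrix, its entries are $0,2,\dots,2Nq-2$ in some order.

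The midpoint of two different perfect matrices is an integer matrix with the same sum and a strictly smaller sum of squares. So it is rejected. The processes depend affinely on $e$, and the inputs reaching a leaf form a convex set. Hence different perfect matrices reach different leaves.
\end{proof}

For the second term we use \textsc{Hitting Set}: given $A_1,\dots,A_d\subseteq\{1,\dots,u\}$ and $1\le q\le u$, decide whether some set of at most $q$ elements meets every $A_j$. This problem is NP-hard. It has no $2^{o(u)}\mathit{poly}(u+d)$ algorithm under ETH \cite{IPZ}, and no $(2-\varepsilon)^u\mathit{poly}(u+d)$ algorithm for any $\varepsilon>0$ under SETH \cite{Cygan}.

\begin{theorem}\label{thm:seth}
Deciding $\spmin_B\le M$ is NP-hard, even if the entries are polynomially bounded and $B$ is a conjunction of atoms with a common left-hand side. For these instances, ETH excludes time $2^{o(k)}\mathit{poly}(n)$, and SETH excludes time $(2-\varepsilon)^k\mathit{poly}(n)$ for every $\varepsilon>0$. The same holds with $b$ in place of $k$.
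\end{theorem}

\begin{proof}
Given an instance of \textsc{Hitting Set} with $d\ge1$, put
\[
K=u(d+2),\qquad M=(d+1)K+u,\qquad V_j=M-u-jK,\qquad H_j=M+qj+1.
\]
Let $z_{i,j}=-j-1$ if $i\in A_j$, and $z_{i,j}=-j$ otherwise. Take a process $P_0$ and \emph{workers} $P_1,\dots,P_u$:
\begin{align*}
P_0&=[\,0,\ M-q,\ V_1,\ H_1,\ \dots,\ V_d,\ H_d,\ 0\,],\\
P_i&=[\,0,\ (d+1)K,\ 1,\ K,\ z_{i,1},\ 2K,\ z_{i,2},\ \dots,\ dK,\ z_{i,d}\,].
\end{align*}
The negative entries are only for convenience. Adding $d+1$ to all entries of the workers removes them and raises every level by $u(d+1)$. Let $B=\bigwedge_{i=1}^u\bigl(\tau(0,2)\le\tau(i,4)\bigr)$. Then $b=u$, $k=u+1$ and $n=\Theta(ud)$. It suffices to show that $\spmin_B\le M$ holds exactly if there is a hitting set of size at most $q$.

Let $S$ be such a set, enlarged to size exactly $q$. Move the workers of $S$ to index $3$, one after another. The level stays below $(d+1)K+u=M$. Then move $P_0$ to index $2$, which gives level $M$. For $j=1,\dots,d$ do the following. Move $P_0$ to $V_j$. Move the workers of $S$ across $jK$ to $z_{i,j}$, one after another, at levels below $V_j+jK+u=M$. Then move $P_0$ to $H_j$, which gives level $M+1-|S\cap A_j|\le M$. At the end, move $P_0$ to $0$ and run the other workers one after another, again at levels below $M$. This interleaving satisfies $B$.

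Conversely, take an interleaving that satisfies $B$ and has space usage at most $M$. After round $t_0=\tau(0,2)$, every worker is at an index $\le4$. Let $S$ be the set of workers that have left index $1$ by then. Each contributes at least $1$ to the level, the other workers contribute $0$, and $P_0$ contributes $M-q$. So $|S|\le q$.

Fix $j$, and let $t_j$ be the round in which $P_0$ enters $H_j$. After each of the rounds $t_0,\dots,t_j$, the entry of $P_0$ is at least $V_j$. All entries of workers are at least $-(d+1)$. A worker at an entry $\ge(j+1)K$ during this period would therefore give a level of at least
\[
V_j+(j+1)K-(u-1)(d+1)=M+d+1>M.
\]
Hence, after round $t_j$, the workers outside $S$ are still at index $1$, and no worker $i\in S$ has moved beyond $z_{i,j}$. No earlier entry of $P_i$ is smaller than $z_{i,j}$. The level after round $t_j$ thus yields
\[
M\ \ge\ H_j-j|S|-|S\cap A_j|\ \ge\ M+1-|S\cap A_j|.
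\]
So $S$ meets $A_j$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Threads with Many Futures}

The factor $3^k$ counts splits. When the synchronizations are organized by a few threads, far fewer splits are needed.

\begin{corollary}\label{cor:futures}
Let $B$ be conjunctive, and let $c\ge1$ processes be designated as main threads. Suppose that every synchronized step belongs to a main thread or is tied by $\mathit{simul}$ to a step of one. Then $\spmin_B$ and, if it is finite, an optimal interleaving can be computed in time $O(n\log N+(k+1)^{3c}\,n)$.
\end{corollary}

\begin{proof}
Call $S\subseteq E$ an \emph{ideal} if no arc enters it from outside. An ideal other than $\emptyset$ and $E$ contains $\bot$ and omits $\top$. It contains a prefix of the synchronized steps of each main thread. These prefixes determine it, because tied steps are joined by arcs in both directions. So there are at most $z=(k+1)^c+2$ ideals, and they are found by testing all choices of prefixes.

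Let $S\subseteq T$ be ideals. A partition $(L,R)$ of $T\setminus S$ is a split exactly if $S\cup L$ is an ideal. In that case $L$ and $R$ are again differences of nested ideals. Starting from $E=E\setminus\emptyset$, the recurrences therefore use only such differences. Index the tables by pairs of nested ideals. The splits then correspond to at most $z^3$ triples of ideals.

For all pairs, containment, membership of vertices, weights and the presence of strict arcs can be tabulated in time $O(z^2(k+1)^2)\subseteq O(z^3n)$. After that, each value of $t$ costs $O(z^3)$. Steps 1 and 5 are unchanged.
\end{proof}

Consider a main thread that starts $N-1$ otherwise independent futures and later consumes their results, as expressed by $\mathit{starts}$ and $\mathit{ends}$. Here $c=1$ and $k=O(N)$, so the time is $O(N^3n)$. The lifetimes of the futures may overlap without being nested, so the precedence order need not be series-parallel. By Theorem~\ref{thm:seth}, allowing $\mathit{before}$ in place of $\mathit{simul}$ in the hypothesis makes the problem NP-hard already for $c=1$.

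\subsection{Precedence Graphs with Few Branching Jobs}

In the maximum cumulative cost problem, one is given a directed acyclic graph of $n$ jobs with integer weights. The task is to find a topological order that minimizes the largest weight of a prefix, including the empty prefix. Call a job \emph{branching} if its in-degree or its out-degree exceeds $1$.

\begin{corollary}
With $k$ branching jobs, an optimal order can be found in time $O(n\log n+3^k n)$.
\end{corollary}

\begin{proof}
Let $E$ consist of $\bot$, $\top$ and the branching jobs. The other jobs form disjoint paths, which we use as segments. Each path has at most one entering arc, at its first job, and at most one leaving arc, at its last job. This defines $\ell$ and $r$, with $\bot$ and $\top$ for missing arcs. As strict arcs take the arcs between branching jobs, the pair $(\ell,r)$ of each path, and the usual arcs at $\bot$ and $\top$.

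In Definition~\ref{def:schedule}, allow only singletons as items from $E$. Accordingly, require $|R|=1$ in Lemma~\ref{lem:base}. The proofs of Proposition~\ref{prop:standard} and Lemma~\ref{lem:split} never merge such items, so they remain valid. There are at most $n$ segments, and the analysis of Theorem~\ref{thm:main} gives the bound.
\end{proof}

\section{Conclusion and Future Research}\label{sec:concl}

Offline space optimization takes time $O(n\log N)$ for every fixed number of synchronization restrictions, and polynomial time for $O(\log n)$ restrictions. The first bound is optimal for linear decision trees, and under ETH the dependence on the number of restrictions cannot be subexponential.

Two gaps remain. For conjunctions, we have base $3$ in the upper bound and base $2$ in the conditional lower bound. Also, the lower bounds treat the two terms separately and do not exclude an additive bound $O(n\log N)+2^{O(b)}$.

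\end{document}
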